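# A Sharp Schedule for Escaping All Saddle Points with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-convex optimization with bandit feedback, a learner estimates gradients from noisy function values at a shrinking radius $c_n$ and moves with step size $a_n$. The estimates are biased and their variance grows without bound. We ask when such a learner ends only at local minimizers. We first show that SPSA and the one-point bandit gradient method almost surely do not converge to strict saddles, however slowly the bias decays. We then treat saddles of arbitrary degeneracy. In dimension $d\ge2$, and for an explicit range of polynomial schedules, bounded runs approach only local minimizers on every real-analytic objective if and only if
$$\sum_n a_n\,(a_n/c_n^2)^{(d+1)/2}=\infty .$$
If the series converges, a saddle of a coercive polynomial attracts the iterates from an open set of starting points. The same threshold holds for stochastic gradient descent with injected noise of size $1/c_n$.

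## Introduction

Optimization with bandit feedback is one of the oldest problems in stochastic learning (Kiefer and Wolfowitz 1952; Spall 1992; Flaxman, Kalai, and McMahan 2005). In round $n$, the learner holds a point $x_n\in\mathbb R^d$ and queries noisy values of an unknown objective $f$ at distance of order $c_n$ from it. It forms a gradient estimate $\hat g_n$ and updates
$$x_{n+1}=x_n-a_n\hat g_n. \tag{1}$$
The positive sequences $(a_n)$ and $(c_n)$ are called the *gains*. For non-convex $f$, the classical theory shows that bounded runs approach the critical set $\operatorname{Crit}f=\{\nabla f=0\}$. This set contains points at which the learner should not stop.

**Definition 1 (Saddle).** A *saddle* is a critical point that is not a local minimizer. It is *strict* if the Hessian there has a negative eigenvalue, and *degenerate* otherwise.

There are two obstacles to excluding saddles. The first comes from the feedback. The estimate $\hat g_n$ has bias of order $c_n^2$ and variance of order $c_n^{-2}$, whereas the standard avoidance theorems need bounded noise or quickly vanishing bias.

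The second comes from the objective. Avoidance theorems rely on a direction of negative curvature, but degenerate saddles occur already in linear networks with three layers (Kawaguchi 2016). Near such a saddle, the only way down may be a thin, curved channel. To our knowledge, it has been open in every dimension $d\ge2$ which polynomial schedules, if any, make a stochastic gradient method avoid all saddles of all analytic objectives.

**Contributions.** We study two-point estimates (including SPSA), one-point estimates, and stochastic gradient descent (SGD) with injected noise.

- We prove that the two bandit methods avoid the strict saddles of every $C^2$ objective. There is no condition on the decay rate of the bias (Theorem 1).
- We give polynomial gains under which all three methods avoid every saddle of every analytic objective. Saddles may be degenerate and non-isolated, and the conclusion covers all limit points (Theorem 2).
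- We show that the condition on the gains is exact in the range we study, including at the endpoint (Theorem 3). In the language of annealing, the critical cooling schedule for local optimality is $t^{-2/(d+1)}$.

**Related Work.** Pemantle (1990), Benaïm (1999) and Mertikopoulos et al. (2020) prove avoidance of linearly unstable points under bounded noise. Brandière and Duflo (1996) allow growing noise, provided that the bias is square summable relative to the noise scale. Here that means $\sum c_n^6<\infty$, which excludes both the asymptotically optimal radius $n^{-1/6}$ and the radius $n^{-0.101}$ recommended by Spall (1998). Qiu et al. (2026) relax the excitation and smoothness assumptions by a pathwise argument. Finite-time escape is known for perturbed gradient methods (Ge et al. 2015; Jin et al. 2017) and for perturbed two-point methods (Ren, Tang, and Li 2023). These results concern strict saddles. Our proof of Theorem 1 adapts the two-trajectory coupling of Jin et al. (2017).

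Much less is known about degenerate saddles. Anandkumar and Ge (2016) reach third-order local optima using third derivatives, and show that the fourth-order problem is NP-hard. In one dimension, Pemantle (1991) and Karatapanis (2021) determine when a degenerate equilibrium attracts a stochastic approximation. The easier case of Theorem 3 uses their mechanism. The harder case uses an entropic barrier (Zwanzig 1992), and its Lyapunov function modifies the balancedness invariant of homogeneous models (Du, Hu, and Lee 2018).

Simulated annealing reaches global minimizers in probability, but it needs logarithmic cooling (Gelfand and Mitter 1991; see Maryak and Chin 2008 for SPSA). Holley, Kusuoka, and Stroock (1989) bound the spectral gap of the Langevin diffusion by a path method, and their bound is polynomial in the temperature when the landscape has no barriers. Zhang, Liang, and Charikar (2017) bound hitting times at a fixed temperature by a restricted Cheeger constant. Our Lemma 4 is a local, weighted inequality of this kind, proved by the path method, with the optimal power of the temperature. We pass from the diffusion to the algorithm by the weak-error method of Talay and Tubaro (1990).

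**Organization.** The next section specifies the estimators and the assumptions. We then describe the schedule and state the main theorems. All proofs are in the appendices.

## The Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a ball and $v_+=\max(v,0)$. The $\sigma$-field $\mathcal F_n$ contains the history before round $n$, and $\mathbb E_n=\mathbb E[\cdot\mid\mathcal F_n]$. Constants $C$ may change between lines. They never depend on the round, the time or the temperature. A run starts from a deterministic point in some round $n_0\ge1$.

**Assumption 1.** The directions $u_n\in\mathbb R^d$ are i.i.d., bounded and symmetric, with $\mathbb E u_nu_n^\top=I$. The observation errors $\xi_n,\xi_n'$ are i.i.d. and independent of the directions. They have mean zero, variance $\sigma^2>0$ and finite moments of all orders.

We consider three estimators:
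$$
\begin{aligned}
\text{two-point:}\quad&\hat g_n=\frac{f(x_n+c_nu_n)+\xi_n-f(x_n-c_nu_n)-\xi_n'}{2c_n}\,u_n,\\
\text{one-point:}\quad&\hat g_n=\frac{f(x_n+c_nu_n)+\xi_n}{c_n}\,u_n,\\
\text{perturbed SGD:}\quad&\hat g_n=G_n+\frac{u_n}{c_n}.
\end{aligned}
$$
The two-point estimator is SPSA when $u_n$ has independent $\pm1$ coordinates. It is a random-coordinate Kiefer–Wolfowitz method when $u_n$ is uniform on $\{\pm\sqrt d\,e_i\}$. In perturbed SGD, $\mathbb E_nG_n=\nabla f(x_n)$, the vector $G_n$ is uniformly bounded while $x_n$ lies in a bounded set, and $u_n$ is independent of $(\mathcal F_n,G_n)$.

**Assumption 2.** The gains are $a_n=a_0n^{-\alpha}$ and $c_n=c_0n^{-\gamma}$, with
$$2\gamma<\alpha\le1,\qquad \alpha+6\gamma>2 .$$

**Remark 1.** These exponents fill a triangle with corners $(\frac12,\frac14)$, $(1,\frac12)$ and $(1,\frac16)$, independently of $d$. The first condition makes the effect of the noise vanish. The second controls the bias and the discretization error.

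Define the *temperature* and the *noise intensity* by
$$T_n=\frac{a_n}{2c_n^2},\qquad s(x)=\psi(f(x)).$$
Here $\psi(v)=\sigma^2/2$ for the two-point estimator, $\psi(v)=\sigma^2+v^2$ for the one-point estimator, and $\psi(v)=1$ for perturbed SGD. In Lemmas 1–3, $f$ is $C^\infty$ and both assumptions hold.

**Lemma 1 (Moments).** Let $\delta_n=x_{n+1}-x_n$. Uniformly for $x_n$ in a bounded set, and for every $q\ge2$,
$$
\begin{aligned}
\mathbb E_n\delta_n&=-a_n\nabla f(x_n)+O(a_nc_n^2), &\mathbb E_n\delta_n\delta_n^\top&=2a_nT_ns(x_n)I+O(a_n^2),\\
\mathbb E_n\delta_n^{\otimes3}&=O(a_n^2T_n), &\mathbb E_n|\delta_n|^q&=O\big((a_nT_n)^{q/2}\big).
\end{aligned}
$$

**Lemma 2 (Limit Sets).** Almost surely, if $(x_n)$ is bounded, its limit points form a compact connected subset of $\operatorname{Crit}f$.

A bounded run therefore selects one connected component of $\operatorname{Crit}f$. We want to exclude the following components.

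**Definition 2 (Escapable Component).** A connected component of $\operatorname{Crit}f$ is *escapable* if it is unbounded or contains a saddle.

## The Proposed Method

We keep the update (1) and the estimators, and choose only the gains. The choice rests on a comparison with the diffusion generated by
$$\mathcal L_TF=-\nabla f\cdot\nabla F+Ts\,\Delta F .$$
Let $e_n=a_nc_n^2T_n^{-1/2}$. This sequence is of order $n^{-(\alpha+6\gamma)/2}$, so it is summable.

**Lemma 3 (One Step).** Fix $q\ge0$. Suppose that $F\in C^4$ satisfies $|\nabla^jF(x)|\le BT_n^{-j/2}(1+|x|)^q$ for $1\le j\le4$. Then, uniformly for $x_n$ in a bounded set,
$$\mathbb E_nF(x_{n+1})=F(x_n)+a_n\mathcal L_{T_n}F(x_n)+O(Be_n).$$

**Gain Selection.** We choose exponents that satisfy Assumption 2 and
$$\sum_na_nT_n^{(d+1)/2}=\infty,\quad\text{that is,}\quad (d+1)(\alpha-2\gamma)\le2(1-\alpha). \tag{2}$$
One such choice is $\alpha=\frac34$ and $\gamma=\frac38-\frac1{4(d+1)}$.

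For $\alpha<1$, the elapsed time $\sum_{j\le n}a_j$ is of order $t=n^{1-\alpha}$. The temperature is then of order $t^{-\kappa}$, where
$$\kappa=\frac{\alpha-2\gamma}{1-\alpha}.$$
Condition (2) says that $\kappa\le2/(d+1)$.

**Intuition.** The following heuristic is not used in the proofs. At temperature $T$, the iterates diffuse at rate $T$ in the region where $f$ is within $O(T)$ of a critical value. Near a very flat saddle, the volume of this region is a tiny power of $T$. Its only exit may be a tube of radius about $\sqrt T$, and smoothness prevents a narrower one. The worst escape rate should thus be about $T\cdot T^{(d-1)/2}$. Condition (2) asks that this rate not be integrable.

## Theoretical Analysis

**Strict Saddles.** Our first result needs neither Assumption 2 nor analyticity.

**Theorem 1.** Let $f\in C^2$ and let Assumption 1 hold. Put $b_n=a_n$ for the two-point estimator and $b_n=a_n/c_n$ for the one-point estimator. If $c_n\to0$, $\sum a_n=\infty$ and $\sum b_n^2<\infty$, then the probability that $x_n$ converges to a strict saddle is zero.

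For both estimators, this covers the standard exponents $(\alpha,\gamma)=(1,1/6)$ and $(0.602,0.101)$. The set of strict saddles may be uncountable.

**All Saddles.** The next two theorems hold for each of the three estimators.

**Theorem 2.** Let $d\ge2$, and let $f$ be real-analytic and non-constant. Suppose that Assumptions 1 and 2 and condition (2) hold. Almost surely, if $(x_n)$ is bounded, then $\operatorname{dist}(x_n,K)\to0$ for a compact component $K$ of $\operatorname{Crit}f$ that consists entirely of local minimizers.

If $f$ is also coercive, then for each starting point the probability that $(x_n)$ is bounded tends to one as $n_0\to\infty$.

**Remark 2.** If the local minimizers of $f$ are isolated, bounded runs converge to one of them. In general, the iterates also leave any plateau of local minimizers that is connected to a saddle through critical points.

The proof has three steps. Lemma 4 gives a weighted Poincaré inequality near an escapable component. Lemma 5 uses it to show that the cooled diffusion cannot remain there. Lemma 6 transfers this conclusion to the algorithm.

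**Theorem 3.** Let $d\ge2$. Suppose that Assumptions 1 and 2 hold and that (2) fails. Then there is a coercive polynomial $f$ with exactly two critical points, a global minimizer and a saddle at $0$, with the following property. For every $\zeta\in(0,1)$ there are a nonempty open set $O$ and a round $N$ such that
$$\Pr(x_n\to0)\ge1-\zeta\qquad\text{whenever } n_0\ge N\text{ and }x_{n_0}\in O .$$

**Remark 3.** For the bandit estimators with Gaussian observation errors, this saddle attracts with positive probability from every starting point and round. Indeed, each step moves along $u_n$ by an amount whose conditional law has full support. Also, $d$ consecutive directions are linearly independent with positive probability. So the run has positive probability of being in $O$ in any given round from $n_0+d$ on.

**Remark 4.** The classical requirement $\sum a_n^2/c_n^2<\infty$ is the same as $\sum a_nT_n<\infty$. Under Assumption 2, it always falls on the trapping side. Moreover, no single pair of exponents satisfies (2) in all dimensions.

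## Conclusions and Future Work

The growing variance of bandit gradient estimates is enough to escape saddles of every order, and (2) gives the exact rate at which the temperature may fall. The results are asymptotic and give no bound on the number of queries. The hardness result of Anandkumar and Ge (2016) suggests that no such bound is polynomial in $d$.

We do not determine the threshold when $\alpha+6\gamma\le2$, where the bias may matter. It is also open whether a similar criterion holds for plain SGD, whose noise is anisotropic and depends on the state.

## Appendix A. Proofs of Lemmas 1–3

We drop the index $n$ where it is clear. Note that $a^2/c^2=2aT$ and $a/T=2c^2$.

**Proof of Lemma 1.** By the symmetry of $u$, both bandit estimators have mean
$$\frac{\mathbb E[u\,(f(x+cu)-f(x-cu))]}{2c}=\nabla f(x)+O(c^2).$$
Write $\delta=-(a/c)(w+w')u$, where $w=(\xi-\xi')/2$ or $w=f(x)+\xi$, respectively. Then $w$ is independent of $u$, $\mathbb Ew^2=s(x)$, and $w'=c\,u\cdot\nabla f(x)+O(c^2)$ is a function of $u$.

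Odd moments of $u$ vanish. Hence the second moment of $\delta$ is $(a/c)^2(s(x)I+O(c^2))$, and its third moment is $(a/c)^3O(c)$. Also $\mathbb E|\delta|^q=O((a/c)^q)$. These are the stated bounds.

For perturbed SGD, expand the powers of $\delta=-aG-(a/c)u$. Terms with an odd number of factors $u$ vanish, and the remaining terms give the same bounds. ∎

**Proof of Lemma 2.** We use the following result (Benaïm 1999, Propositions 4.1 and 6.4 and Theorem 5.7). Consider a bounded sequence with
$$x_{n+1}=x_n-a_n\nabla f(x_n)+o(a_n)+m_n,$$
where $a_n\to0$ and $\sum a_n=\infty$. Suppose that the critical values of $f$ have empty interior and that, for each integer $S$,
$$M_n:=\max\Big\{\Big|\sum_{j=n}^{l}m_j\Big|:\sum_{j=n}^{l}a_j\le S\Big\}\to0 .$$
Then the limit set is a compact connected subset of $\operatorname{Crit}f$.

The critical values have empty interior by Sard's theorem. Fix an integer $R$ and put $m_n=(\delta_n-\mathbb E_n\delta_n)\mathbf 1\{|x_n|\le R\}$. Lemma 1 and the Burkholder and Minkowski inequalities give $\mathbb EM_n^q\le CT_n^{q/2}$. This is summable for large $q$, so $M_n\to0$ almost surely. The result therefore applies on $\{\sup_n|x_n|\le R\}$, for every $R$. ∎

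**Proof of Lemma 3.** Expand $F$ to third order at $x_n$, with a fourth-order remainder. By Lemma 1, the error is at most
$$CB\big(ac^2T^{-1/2}+a^2T^{-1}+a^2T^{-1/2}+a^2\big)\le CBe_n .\qquad∎$$

We will also use a standard confinement bound. Let $H_n\ge0$ be functions and let $\epsilon_n\ge0$. Suppose that $\mathbb E_nH_{n+1}(x_{n+1})\le H_n(x_n)+\epsilon_n$ whenever $H_n(x_n)<h_0$. Optional stopping gives
$$\Pr\big(H_n(x_n)\ge h_0\text{ for some }n\big)\le\frac{H_{n_0}(x_{n_0})+\sum_{n\ge n_0}\epsilon_n}{h_0}. \tag{3}$$

## Appendix B. Proof of Theorem 1

Fix a strict saddle $x^*$ with Hessian $H$. Let $P$ be the orthogonal projection onto the negative eigenspaces of $H$, and let $-\lambda$ be the negative eigenvalue closest to zero. For $D\ne0$, put $\theta(D)=|PD|^2/|D|^2$. Differentiation gives
$$-\nabla\theta(D)\cdot HD\ge2\lambda\theta(1-\theta),\qquad -\nabla\log|PD|\cdot HD\ge\lambda\quad(PD\neq0). \tag{4}$$
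Since $\mathbb E|Pu_n|^2\ge1$, there is $\theta_0\in(0,\frac12]$ such that $\Pr(u_n\ne0,\ \theta(u_n)\ge\theta_0)>0$.

Let $W$ be a small open ball centered at $x^*$. Let $\omega$ be the supremum of $\|\nabla^2f-H\|$ on the ball of twice the radius.

**Coupling.** Take a large $N$ and start two runs $x_n,x_n'$ at the same point of $W$ in round $N$. They share all randomness, except that $\xi_N$ is drawn independently for each. Put $D_n=x_n-x_n'$. Then $D_{N+1}$ is a multiple of $u_N$, with a nonzero coefficient exactly when the two draws differ. Hence
$$E=\{D_{N+1}\ne0,\ \theta(D_{N+1})\ge\theta_0\}$$
has a probability $p>0$ that does not depend on $N$ or on the starting point.

In later rounds, the observation errors cancel in $D_n$. The Jacobians of the two estimators with respect to $x$ are
$$\frac{u\,(\nabla f(x+cu)-\nabla f(x-cu))^\top}{2c}\qquad\text{and}\qquad\frac{u\,\nabla f(x+cu)^\top}{c}.$$
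On $W$, their norms are $O(1)$ and $O(1/c)$. By symmetry they have the same mean, which is $H+O(\omega)$. So, while both runs are in $W$,
$$|D_{n+1}-D_n|\le Cb_n|D_n|,\qquad \mathbb E_n[D_{n+1}-D_n]=-a_nHD_n+O(\omega a_n|D_n|). \tag{5}$$
In particular, $D_n$ stays nonzero on $E$ if $N$ is large.

**Separation.** Work on $E$. Let $\tau$ be the first round after $N$ in which a run is outside $W$ or $\theta(D_n)\le\theta_0/2$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,\theta_0/2]$ and $\chi=0$ on $[\theta_0,1]$.

Choose $W$ so that $\omega$ is small in terms of $\lambda$, $\theta_0$ and the bound on $u_n$. For $N<n<\tau$, a second-order expansion with (4) and (5) gives
$$
\begin{aligned}
\mathbb E_n\chi(\theta(D_{n+1}))&\le\chi(\theta(D_n))+Cb_n^2,\\
\mathbb E_n\log|PD_{n+1}|&\ge\log|PD_n|+\lambda a_n/2-Cb_n^2 .
\end{aligned}
$$
Before $\tau$, the increments of $\log|PD_n|$ are $O(b_n)$, so its stopped martingale part converges. On $\{\tau=\infty\}$ we would get $|PD_n|\to\infty$, which is impossible inside $W$. Thus $\tau<\infty$ almost surely on $E$.

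By the first inequality, $\Pr(E,\ \theta(D_\tau)\le\theta_0/2)\le C\sum_{n>N}b_n^2$, which is at most $p/2$ for large $N$. So with probability at least $p/2$, one of the runs leaves $W$. The runs have the same law, so each leaves with probability at least $p/4$.

**Conclusion.** Let $A_j=\{x_n\in W\text{ for all }n\ge j\}$. We have shown that $\Pr(A_j\mid\mathcal F_N)\le1-p/4$ for all large $N$. Lévy's zero–one law gives $\Pr(A_j)=0$. Countably many such balls $W$ cover all strict saddles. ∎

## Appendix C. Detailed Proof of Theorem 2

We use three facts about a non-constant analytic function $V$ on $\mathbb R^d$.

- **(F1)** $\operatorname{Crit}V$ is locally connected. Near each critical point $z$, the Łojasiewicz inequality $|\nabla V|\ge|V-V(z)|^\vartheta/C$ holds for some $\vartheta\in(0,1)$.
- **(F2)** The intersection of $\operatorname{Crit}V$ with a closed ball has finitely many components. In each of them, any two points are joined by a path of length at most $C$.
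- **(F3)** In a bounded set, the volume of $\{|\nabla V|\le r\}$ is at most $Cr^{2\varepsilon}$, for some $\varepsilon\in(0,\frac12]$.

For (F1) and (F2), see Bierstone and Milman (1988, Sections 2 and 6). For (F3), note that near any point, $|\nabla V|^2$ has a nonvanishing directional derivative of some order $j$. If $j\ge1$, the set $\{|\nabla V|^2\le r^2\}$ locally meets each line in that direction in measure $O(r^{2/j})$. Fubini's theorem and compactness give the claim.

By (F1), $\operatorname{Crit}f$ has countably many components, and $f$ is constant on each. Fix an escapable component $K$ and an integer $R$ such that $K_R=K\cap\overline{B(0,R)}$ is nonempty. Put
$$U_j=\{x:\operatorname{dist}(x,K_R)<j\eta\}.$$
By (F1), we may choose $\eta>0$ so that all critical points in $\overline{U_3}$ belong to $K$. Define
$$V(x)=\int_{f(K)}^{f(x)}\frac{dv}{\psi(v)} .$$
Then $V$ is analytic, vanishes on $K$, and satisfies $\nabla f=s\nabla V$. It has the same critical points and saddles as $f$. For $T>0$, write
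$$d\mu=e^{-V/T}dx,\qquad \mathcal E(g)=\int|\nabla g|^2d\mu,\qquad v=\sqrt{4+V^2/T^2}.$$

**Lemma 4 (Weighted Poincaré Inequality).** For all small $T$ and all $g\in C_c^\infty(U_2)$,
$$\int vg^2d\mu\le CT^{\varepsilon-(d-1)/2}\,\mathcal E(g).$$

*Proof.* Put $r=\sqrt T$ and $\mathcal S=\{x\in U_2:|\nabla V(x)|\le Ar\}$, where $A^2/4=1+\sup_{U_2}|\Delta V|$.

*Step 1: reduction to $\mathcal S$.* Integration by parts gives
$$\int vg^2\frac{|\nabla V|^2}{T}d\mu=\int\big(vg^2\Delta V+2vg\nabla g\cdot\nabla V+g^2\nabla v\cdot\nabla V\big)d\mu .$$
We have $|\nabla v|\le|\nabla V|/T\le v|\nabla V|/(2T)$ and $2|g\nabla g\cdot\nabla V|\le g^2|\nabla V|^2/(4T)+4T|\nabla g|^2$. Since $Tv\le C$ on $U_2$, it follows that
$$\int vg^2\Big(\frac{|\nabla V|^2}{4T}-\Delta V\Big)d\mu\le C\mathcal E(g).$$
The bracket is at least $1$ on $U_2\setminus\mathcal S$ and is bounded below on $\mathcal S$. Therefore
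$$\int vg^2d\mu\le C\int_{\mathcal S}vg^2d\mu+C\mathcal E(g). \tag{6}$$

*Step 2: an exit path.* By (F1) and compactness, $|\nabla V|\ge|V|^\vartheta/C$ on $\overline{U_3}$ for some $\vartheta<1$. In particular, $|\nabla V|\ge|V|/C$ there. Since $|V|^{-\vartheta}$ is integrable in $V$, steepest-descent curves in $\overline{U_3}$ have uniformly bounded length. Each of them either leaves $U_3$ or converges to a point of $K$.

Since $K$ is escapable, we can fix $z\in K$ that is a saddle or lies outside $U_3$. By (F2), the relation of being joined by a rectifiable path in $K$ has open classes, so it holds between any two points of $K$. By (F2) again, every point of $K\cap\overline{U_3}$ is joined to $z$ by a path in $K$ of length at most $C$.

Fix $x\in\mathcal S$. Concatenate the following pieces, stopping at the first exit from $U_3$.

1. Follow steepest descent from $x$ to its limit in $K$.
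2. Move inside $K$ to $z$.
3. Move along a segment to a point $z'$ with $|z'-z|\le r$ and $V(z')<0$.
4. Follow steepest descent from $z'$.

The last piece cannot converge to $K$, because $V\le V(z')<0$ on it. So the path does exit. Parametrize it by arclength as $\Gamma:[0,\ell]\to\overline{U_3}$. We have $\ell\le C$, uniformly in $x$ and $T$.

On pieces 1, 2 and 4, $(V\circ\Gamma)'=-|\nabla V(\Gamma)|$. Piece 3 has length at most $r$, and $|\nabla V|\le Cr$ on it. Hence, for $l\le l'$,
$$V(\Gamma(l'))\le V(\Gamma(l))-\int_l^{l'}|\nabla V(\Gamma)|+CT. \tag{7}$$

Put $h=|V(x)|$. Then $h\le C|\nabla V(x)|\le Cr$. If $h>0$, the path remains on piece 1, with slope at least $h/C$, until $V$ has dropped by $h/2$. Together with (7) and $\ell\le C$, this gives
$$V(\Gamma(l))\le V(x)-hl/C+CT\qquad\text{for all }l .$$
For $l\ge2r$, the Lipschitz continuity of $\nabla V$ and (7) give
$$\sup_{B(\Gamma(l),2r)}V\le V(\Gamma(l))+2r|\nabla V(\Gamma(l))|+CT\le V(\Gamma(l-2r))+CT .$$
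For $l<2r$, the supremum is at most $V(x)+CT$, because $x\in\mathcal S$. Since $hr\le CT$, in both cases
$$\sup_{B(\Gamma(l),2r)}V\le V(x)-hl/C+CT. \tag{8}$$

*Step 3: chaining.* Put $l_0=0$ and $l_{j+1}=\max\{l:|\Gamma(l)-\Gamma(l_j)|\le r\}$. Stop at the first $J$ with $l_J=\ell$. For $j<J$, we have $l_j\ge jr$, and the points $\Gamma(l_j)$ are at least $r$ apart. So $J\le C/r$, and the balls $B_j=B(\Gamma(l_j),2r)$, $j<J$, have bounded overlap.

Let $\bar g_j$ be the Lebesgue average of $g$ over $B(\Gamma(l_j),r)$. For $r<\eta$, we have $\bar g_J=0$. The Poincaré inequality on $B_j$ and (8) give
$$|\bar g_j-\bar g_{j+1}|^2\le Cr^{2-d}e^{V(x)/T}e^{-hjr/(CT)}\int_{B_j}|\nabla g|^2d\mu .$$
Using $hr\le CT$, we also have
$$\sum_{j<J}e^{-hjr/(CT)}\le C\min\Big(\frac1r,\frac T{hr}\Big)\le\frac C{r(1+h/T)} .$$
The Cauchy–Schwarz inequality now yields
$$(1+h/T)\,r^d\,\bar g_0^2\,e^{-V(x)/T}\le Cr\,\mathcal E(g).$$
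On $B(x,r)$, we have $|V-V(x)|\le CT$ and $v\le C(1+h/T)$. Applying the Poincaré inequality to $g-\bar g_0$ on this ball, we obtain
$$\int_{B(x,r)}vg^2d\mu\le C\big(r+(1+h/T)r^2\big)\mathcal E(g)\le Cr\,\mathcal E(g). \tag{9}$$

*Step 4: covering.* Take a maximal $r$-separated subset of $\mathcal S$. The balls of radius $r/2$ around its points are disjoint and lie in $\{|\nabla V|\le Cr\}$. By (F3), there are at most $Cr^{2\varepsilon-d}$ of them. Sum (9) over these points and use (6). Since $r^{1-d+2\varepsilon}\ge1$, the lemma follows. ∎

We now introduce the diffusion. Choose a cube with $\overline{U_3}$ in its interior. Modify $f$ outside a neighborhood of $\overline{U_3}$ to make it smooth and periodic, and regard it as a function on a torus. Define $s$, $V$, $v$, $\mu$ and $\mathcal L_T$ from the modified function. Choose a smooth function $k$ on the torus, with values in $[0,1]$, such that $k=0$ on $U_{1/2}$ and $k=1$ outside $U_1$.

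Condition (2) implies $\alpha<1$. Put $t_n=a_0n^{1-\alpha}/(1-\alpha)$, and let $T(t)$ be the multiple of $t^{-\kappa}$ with $T(t_n)=T_n$. Let $X_t$ be the diffusion on the torus with generator
$$\mathcal L_{T(t)}=s\,\big(T(t)\Delta-\nabla V\cdot\nabla\big).$$
Below, $v$, $\mu$ and $\mathcal E$ are taken at temperature $T=T(t)$.

**Lemma 5 (The Diffusion Escapes).** From every starting point and time, $\int^\infty k(X_t)\,dt=\infty$ almost surely.

*Proof.* *Step 1: an inequality on the torus.* Let $\chi\in C_c^\infty(U_2)$ equal $1$ on $U_1$. For any smooth $g$ on the torus,
$$\int vg^2d\mu\le\int v(\chi g)^2d\mu+\frac CT\int kg^2d\mu,\qquad \mathcal E(\chi g)\le2\mathcal E(g)+C\int kg^2d\mu .$$
Since $(d+1)/2-\varepsilon\ge1$, Lemma 4 gives
$$\int vg^2d\mu\le CT^{\varepsilon-(d+1)/2}\Big(T\mathcal E(g)+\int kg^2d\mu\Big).$$
Put $\beta=\kappa\varepsilon/2$ and $w(t)=t^{\beta-1}$. By (2), for large $t$,
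$$T^{-1}\le T^{\varepsilon-(d+1)/2}\le Ct^{1-2\beta}. \tag{10}$$
The function $s$ is bounded above and away from zero. So, for large $t$,
$$2w\int\frac{vg^2}{s}d\mu\le T\mathcal E(g)+\int\frac{kg^2}{s}d\mu . \tag{11}$$

*Step 2: an exponential moment.* Put $Y_t=V(X_t)/T(t)$. For $t\le t'$, define
$$Z_{t,t'}=\int_t^{t'}\Big(w(\tau)\sqrt{4+Y_\tau^2}-k(X_\tau)\Big)d\tau+\frac{Y_{t'}-Y_t}2 .$$
We claim that, for large $t$ and all $t'\ge t+1$,
$$\phi(t,x):=\mathbb E\big[e^{Z_{t,t'}}\mid X_t=x\big]\le t^C, \tag{12}$$
where $C$ does not depend on $x$ or $t'$.

By the Feynman–Kac formula, $g=\phi\,e^{V/(2T)}$ solves $\partial_tg+\mathcal L_Tg+(wv-k)g=0$. Let
$$I(t)=\int\frac{\phi^2}{s}dx=\int\frac{g^2}{s}d\mu .$$
Since $(1/T)'=\kappa/(tT)$, integration by parts gives
$$I'(t)=2T\mathcal E(g)+2\int(k-wv)\frac{g^2}sd\mu-\frac\kappa t\int\frac VT\,\frac{g^2}sd\mu .$$
We have $|V|/T\le v$ and $\kappa/t\le2w$, so (11) shows that $I'\ge0$. As $\phi(t',\cdot)=1$, it follows that $I(t)\le I(t')\le C$.

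The function $\phi$ solves $\partial_t\phi+Ts\Delta\phi+q\phi=0$, where
$$q=s\Big(\frac{\Delta V}2-\frac{|\nabla V|^2}{4T}\Big)+\frac{\kappa V}{2tT}+wv-k .$$
By (10), $q\le C$. The heat kernel of $s\Delta$ at a time $\tau\le1$ is at most $C\tau^{-d/2}$ (Friedman 1964). The Feynman–Kac formula on $[t,t+1]$ therefore gives
$$\phi(t,x)\le CT(t+1)^{-d/2}\int\phi(t+1,y)\,dy\le CT(t+1)^{-d/2}\sqrt{I(t+1)} .$$
This proves (12).

*Step 3: contradiction.* Suppose that, for some constant $M$, the event $E=\{\int^\infty k(X_t)\,dt\le M\}$ has positive probability. Put
$$y(t)=\mathbb E\Big[\sqrt{4+Y_t^2}\,\Big|\,E\Big].$$
This function is continuous, and $2\le y(t)\le Ct^\kappa$. Jensen's inequality and (12) give $\mathbb E[Z_{t,t'}\mid E]\le\log(t^C/\Pr(E))$. Hence
$$\int_t^{t'}w(\tau)y(\tau)\,d\tau\le C\log t+\frac{y(t)+y(t')}2 .$$
Let $y_j$ be the minimum of $y$ on $[2^j,2^{j+1}]$. Choose $t$ and $t'$ to attain $y_{j-1}$ and $y_{j+1}$. Then $2^{\beta j}y_j\le C(j+y_{j-1}+y_{j+1})$. Since $y_j\ge2$, for large $j$ we get
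$$y_j\le C2^{-\beta j}(y_{j-1}+y_{j+1}).$$
So any bound $y_j=O(2^{bj})$ improves to $y_j=O(2^{(b-\beta)j})$. Starting from $b=\kappa$ and repeating finitely many times gives $y_j\to0$. This contradicts $y_j\ge2$. ∎

**Lemma 6 (The Algorithm Escapes).** The probability that $x_n\in U_{1/2}$ for all large $n$ is zero.

*Proof.* Take large rounds $N<N'$ and put $S=t_{N'}+1$. Define
$$\Phi(t,x)=\mathbb E\Big[\exp\Big(-\int_t^Sk(X_\tau)\,d\tau\Big)\,\Big|\,X_t=x\Big],$$
viewed as a periodic function on $\mathbb R^d$. It takes values in $[0,1]$ and solves $\partial_t\Phi+\mathcal L_T\Phi-k\Phi=0$.

We first bound its derivatives. Fix $t\in[t_N,S-1]$ and $x$, and put $r=\sqrt{T(t)}$. Let $\pi_\tau$ solve $\dot\pi=-\nabla f(\pi)$ with $\pi_t=x$. On the cylinder $\tau\in[t,t+1]$, $|y|\le1$, the function $W(\tau,y)=\Phi(\tau,\pi_\tau+ry)$ solves
$$\partial_\tau W+\frac{T(\tau)}{T(t)}\,s\,\Delta W-\frac{\nabla f(\pi_\tau+ry)-\nabla f(\pi_\tau)}r\cdot\nabla W-kW=0,$$
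where $s$ and $k$ are evaluated at $\pi_\tau+ry$.

This equation is uniformly parabolic. Its coefficients and their derivatives of each order are bounded independently of $t$, $x$ and $S$. Interior Schauder estimates (Friedman 1964) therefore bound each spatial derivative of $W$ at $(t,0)$ by $C\sup|W|\le C$. Thus
$$|\nabla^j\Phi|\le CT^{-j/2}\qquad(1\le j\le4).$$
The equation for $\Phi$ then gives $|\partial_t\Phi|\le CT^{-1/2}$ and $|\partial_t^2\Phi|\le C/T$.

Write $\Phi_n=\Phi(t_n,\cdot)$. We have $t_{n+1}-t_n=a_n(1+O(1/n))$, $T_{n+1}=T_n(1+O(1/n))$ and $1/n=O(c_n^2)$. For $N\le n<N'$, a Taylor expansion in time gives
$$\Phi_n=\Phi_{n+1}+a_n\mathcal L_{T_n}\Phi_{n+1}+O(e_n)\qquad\text{on }U_{1/2}.$$
On this set, the modified objective agrees with the original one. So Lemma 3 yields
$$\mathbb E_n\Phi_{n+1}(x_{n+1})\le\Phi_n(x_n)+Ce_n\qquad\text{if }x_n\in U_{1/2}.$$

Let $E_n$ be the event that $x_N,\dots,x_n\in U_{1/2}$. Since $\Phi\ge0$,
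$$\mathbb E[\mathbf 1_{E_{n+1}}\Phi_{n+1}(x_{n+1})]\le\mathbb E[\mathbf 1_{E_n}\Phi_n(x_n)]+Ce_n .$$
Sum over $n$ and use $\Phi_{N'}\ge1/3$ to obtain
$$\Pr(E_{N'})\le3\,\mathbb E\Phi_N(x_N)+C\sum_{n\ge N}e_n .$$
As $N'\to\infty$, the first term tends to zero by Lemma 5 and dominated convergence. Hence
$$\Pr(x_n\in U_{1/2}\text{ for all }n\ge N)\le C\sum_{n\ge N}e_n .$$
The left side is nondecreasing in $N$, and the right side tends to zero. ∎

**Proof of Theorem 2.** By Lemma 2, a bounded run almost surely satisfies $\operatorname{dist}(x_n,K_R)\to0$ for some component $K$ and some integer $R$. There are countably many pairs $(K,R)$. Lemma 6 excludes every pair in which $K$ is escapable. The remaining components are compact and consist of local minimizers.

Now let $f$ be coercive. By (F1), each bounded interval contains finitely many critical values. Choose $f(x_{n_0})<\ell<\ell'$ so that $[\ell,\ell']$ contains none. For $q>4$, let $H$ be a nondecreasing $C^4$ function of $f$ that equals $(f-\ell)_+^q$ on $\{f\le\ell'\}$ and is constant for large $f$. On $\{f\le\ell'\}$,
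$$\mathcal L_TH\le(f-\ell)_+^{q-2}\big(CT-(f-\ell)_+/C\big)\le CT^{q-1}.$$
Choose $q$ so that $\sum a_nT_n^{q-1}<\infty$. Apply Lemma 3 and (3) with $h_0=(\ell'-\ell)^q$. The probability of leaving $\{f<\ell'\}$ is at most $C\sum_{n\ge n_0}(a_nT_n^{q-1}+e_n)$, which tends to zero. ∎

## Appendix D. Proof of Theorem 3

Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\rho=\alpha-2\gamma$. Then $T_n$ is of order $n^{-\rho}$, and the hypothesis is $\alpha+\rho(d+1)/2>1$.

For an odd integer $M\ge3$, to be chosen below, put
$$h(z)=z^M+z^{M+1}.$$
Each objective below is coercive, equals $h(z)$ on the axis $y=0$, and has $\nabla_yf\ne0$ off this axis. Its critical points are therefore the saddle $0$ and the global minimizer $(-M/(M+1),0)$. By Lemma 2, it suffices to keep the run in $B(0,\frac12)$ with probability at least $1-\zeta$.

**Case 1: $\alpha+\rho\le1$.** In this case $1/n\le Ca_nT_n$. For an integer $m\ge4$, put
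$$p=\frac{(m-1)(d-1)}2,\qquad b=1+\frac{p-2}{m+1}.$$
As $m\to\infty$, we have $b\to(d+1)/2$. Make the following choices in order.

1. Choose $m$ so that $p>4$ and $\alpha+\rho b>1$.
2. Choose $\nu>0$ so that $\sum n^\nu(a_nT_n^b+e_n)<\infty$.
3. Choose an odd $M>2m+2$ with $\nu M/(2p)>\rho$.

Define
$$f(z,y)=z^{2m}|y|^2+|y|^{2m+2}+h(z),\qquad Q(z,y)=z^2-(m-1)|y|^2 .$$
We have $\Delta Q=2-4p$ and $|\nabla Q|^2=4Q+4m(m-1)|y|^2$. So, on $\{Q>0\}$,
$$\Delta(Q^p)=pQ^{p-2}\big(-2Q+4(p-1)m(m-1)|y|^2\big). \tag{13}$$
Also,
$$\nabla f\cdot\nabla Q=4z^{2m}|y|^2-4(m^2-1)|y|^{2m+2}+2zh'(z).$$
On $\{Q>0\}$, we have $|y|^2<z^2/(m-1)$. Since $(m^2-1)(m-1)^{-m}\le\frac14$, the first two terms sum to at least $3z^{2m}|y|^2$.

For $|z|\le1$, the last term has absolute value at most $C|z|^M$. If $z^2\le2Q$, this is at most $CQ^{M/2}$. Otherwise $(m-1)|y|^2>z^2/2$, and it is at most $z^{2m}|y|^2$ for small $|z|$. Hence there is $r_0\le\frac12$ such that
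$$\nabla f\cdot\nabla Q\ge z^{2m}|y|^2-CQ^{M/2}\ge Q^m|y|^2-CQ^{M/2}\qquad\text{on }\{Q>0\}\cap B(0,r_0).$$

Combining this with (13), we obtain on $B(0,r_0)$
$$\mathcal L_TQ_+^p\le pQ_+^{p-2}|y|^2\big(CT-Q_+^{m+1}\big)+pQ_+^{p-1}\big(CQ_+^{M/2}-2Ts\big).$$
The first term is positive only if $Q_+^{m+1}\le CT$, so it is at most $CT^b$. Similarly, $y\cdot\nabla_yf\ge|y|^{2m+2}$ gives, for $T\le1$,
$$\mathcal L_T|y|^{2p}\le2p|y|^{2p-2}\big(CT-|y|^{2m+2}\big)\le CT^b .$$

Put $H_n=n^\nu Q_+^p+|y|^{2p}$, which is $C^4$. Since $|x|^2=Q+m|y|^2$, there is $h_0\in(0,1]$ such that $H_n(x)<h_0$ implies $|x|<r_0$. It also implies $Q_+\le n^{-\nu/p}$. When $H_n(x_n)<h_0$ and $n$ is large, Lemma 3 gives
$$
\begin{aligned}
\mathbb E_nH_{n+1}(x_{n+1})-H_n(x_n)\le{}&(n+1)^\nu Q_+^{p-1}\Big[\frac{CQ_+}n+Ca_nQ_+^{M/2}-2pa_nT_ns\Big]\\
&+Cn^\nu(a_nT_n^b+e_n).
\end{aligned}
$$
Both positive terms in the bracket are $o(a_nT_n)$. For the first, this follows from $1/n\le Ca_nT_n$, and for the second, from the choice of $M$. Since $s$ is bounded away from zero, the bracket is negative for large $n$.

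So (3) applies with summable errors. Take
$$O=\{Q<0,\ |y|^{2p}<\zeta h_0/2\}.$$
This set is open and nonempty, and $H_{n_0}<\zeta h_0/2$ on it. For large $n_0$, the right side of (3) is at most $\zeta$.

**Case 2: $\alpha+\rho>1$.** Choose $\nu>0$ so that $\epsilon_n=n^{4\nu}(a_nT_n+e_n)$ is summable. Choose an odd $M$ with $\nu(M-2)>1$. Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Define
$$f(z,y)=|y|^2+h(z),\qquad H_n(x)=\chi(n^\nu z)+|x|^2,\qquad h_0=\tfrac14 .$$

Suppose that $H_n(x_n)<h_0$. Then $z_n>0$ and $|x_n|<\frac12$, so $x_n\cdot\nabla f(x_n)\ge0$. Lemma 3 and the bound $a_n^2\le Ca_nT_n$ give
$$\mathbb E_nH_{n+1}(x_{n+1})\le\chi\big((n+1)^\nu(z_n-a_nh'(z_n))\big)+|x_n|^2+C\epsilon_n .$$
For large $n$, the first term is at most $\chi(n^\nu z_n)$:

- If $z_n\le4n^{-\nu}$, then $a_nh'(z_n)/z_n=o(1/n)$, so the argument of $\chi$ is at least $n^\nu z_n$.
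- If $z_n>4n^{-\nu}$, then $z_n-a_nh'(z_n)\ge z_n/2$, so the term is zero.

Thus (3) applies again. Take $O=\{z>\sqrt\zeta/4,\ |x|^2<\zeta/8\}$, which is open and nonempty. For large $n_0$, we have $H_{n_0}<\zeta h_0/2$ on $O$, and the right side of (3) is at most $\zeta$. ∎
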